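# RINSE: Decentralized Learning That an Unbiased Adversary Cannot Steer

Claude

*Autonomous unpublished manuscript*

## Abstract

In the iterative game of coding of Akbari Nodehi, Moradi, Mohajer and Maddah-Ali, a data collector trains a model with gradients reported by a mostly adversarial network. The accepted estimates are assumed to be unbiased, which suffices for convergence. The adversary remains free to choose the direction of its noise. We observe that this freedom can turn an unlikely property of the trained model into a nearly certain one, at no loss of utility.

We ask whether the data collector can make the distribution of the trained model the same for every unbiased adversary. For bounded gradients it can do so exactly. Our algorithm, RINSE, turns $d$ adaptively chosen unbiased estimates of a gradient in $\mathbb R^d$ into one unbiased estimate of comparable size whose law depends only on the gradient. It takes $O(d)$ expected operations per estimate.

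After $T$ accepted rounds, training with RINSE has error $O(\sqrt{d/T})$, in excess loss for convex objectives and in squared gradient norm for smooth ones. The convex rate is optimal, even when only the final model is protected, and only approximately. Protecting the estimates in blocks of $m\le d$ has optimal rate $d/\sqrt{mT}$. In particular, RINSE saves a factor of order $d$ in rounds over every method that treats one estimate at a time, including the known reduction to Bernoulli coins.

## 1 Introduction

Suppose that a data collector (DC) wants to minimize a loss $L:\mathbb R^d\to\mathbb R$ and cannot afford to compute its gradients. It sends the current model to a group of workers, most of whom may collude. The game of coding [2, 3] handles such a group by paying only when the reports agree up to a threshold. A rational adversary then chooses its noise by weighing the mean squared error (MSE) it causes against its probability of acceptance (PA).

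Akbari Nodehi et al. [1] carried this game over to training. They assume that accepted estimates are conditionally unbiased. Given an oracle for the gradient norm, they show that their algorithm VISTA approaches stationarity at the rate of stochastic gradient descent (SGD).

Stationarity does not determine the model. A large model has many minimizers, which may behave differently outside the training data. Moreover, when the honest noise is isotropic, MSE and PA do not change if the adversary rotates its noise. The adversary can therefore aim its noise according to the current model while remaining both unbiased and optimal. Section 4 shows that, at the dimension of the ResNet-18 trained in [1], this can raise the probability of an event from below 1% to above 98%.

> **Steering question.** Can the DC train so that the distribution of the model depends only on the loss, whichever unbiased noise the adversary injects? If so, how many more rounds does this take?

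Averaging the estimates and adding Gaussian noise does not achieve this, because convolution with a Gaussian keeps distinct laws distinct. In one dimension there is a known exact solution [4]: round an estimate in $[-1,1]$ at random to $\pm1$, preserving its mean. Rounding all coordinates of a vector fails, since the adversary controls their correlations. Rounding one random coordinate of each estimate works, but multiplies the number of rounds by $d^2$.

We make two contributions.

**1. An exact and efficient sanitizer.** RINSE (Replacing Injected Noise by Sliding, Exactly) processes $m$ estimates jointly and removes all dependence on their noise law (Theorem 1). Because this is exact, nothing accumulates over the iterations, and the whole training trajectory has one law for all adversaries (Theorem 2).

**2. The optimal price of preventing steering.** We prove matching lower bounds (Theorem 3). Consider convex losses on a ball of radius $D$, estimates of norm at most $R$, and a target excess loss $\varepsilon<RD/48$. The optimal number of accepted rounds is as follows.

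| Requirement | Accepted rounds, in units of $(RD/\varepsilon)^2$ |
|---|---|
| None (classical SGD) | $\Theta(1)$ |
| Each estimate is sanitized on arrival | $\Theta(d^2)$ |
| Estimates are sanitized in blocks of $m\le d$ | $\Theta(d^2/m)$ |
| The final model has one law, exactly or within total variation $1/8$ | $\Theta(d)$ |

**Notation:** Vectors in $\mathbb R^d$ are bold, $\|\cdot\|$ is the Euclidean norm, and $\mathbb B$ is the closed unit ball. We write $\partial_a$ for the derivative in direction $a$ and $\mathrm{TV}$ for total variation distance.

## 2 Problem Formulation

We use the protocol of [1]. In each round the DC broadcasts a model $\mathbf W$ and a threshold $\eta\in[2,\eta_{\max}]$. At least one worker is honest and reports $\nabla L(\mathbf W)$ with error at most $\Delta$. The round is accepted if all reports are within $\eta\Delta$ of each other. The DC then forms an estimate $\widehat{\mathbf G}$, which we take to lie in the convex hull of the reports.

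As in [1], given the history, a round is accepted with probability at least $p_{\min}>0$, and given also its acceptance, $\widehat{\mathbf G}$ has mean $\nabla L(\mathbf W)$. Our history includes the DC's past coin tosses. We add the assumption $\|\nabla L\|\le G$, which Remark 1 discusses.

From now on we count only accepted rounds. Collecting $T$ of them takes at most $T/p_{\min}$ rounds in expectation. Summing over the time of the next acceptance shows that the $t$-th accepted estimate, requested at $\mathbf W$, satisfies

$$
\mathbb E[\widehat{\mathbf G}_t\mid\text{past}]=\nabla L(\mathbf W),\qquad \|\widehat{\mathbf G}_t\|\le R,\tag{1}
$$

with $R=G+(\eta_{\max}+1)\Delta$. We keep only these two properties. Any rule for generating estimates that satisfies (1) is called a *strategy* for $L$. It may depend on the whole past and pursue any long-term goal.

A *scheme* makes at most $T$ adaptive requests, sees the estimates, and outputs a model $\widehat{\mathbf W}$. It is **$\delta$-unsteerable** if, for each loss, the laws of $\widehat{\mathbf W}$ under any two strategies are within $\mathrm{TV}$ distance $\delta$.

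We also consider schemes that discard raw estimates at regular intervals. An **$m$-block scheme** keeps a state in an arbitrary standard Borel space. In each block it requests $m$ estimates at a model determined by the state. It then computes the next state from the current one, these estimates and fresh coins. We require that, for each loss and each current state, the next state has the same law under all strategies. The output is a function of the last state, so such a scheme is $0$-unsteerable.

**Remark 1.** Exact unsteerability needs some prior bound on the gradient. Let $L_{\boldsymbol\theta}(\mathbf w)=\frac12\|\mathbf w-\boldsymbol\theta\|^2$ with $\boldsymbol\theta\in\mathbb R^d$ unrestricted, and allow all unbiased errors of norm at most $\Delta$. Suppose that the output law $P_{\boldsymbol\theta}$ of a scheme does not depend on the errors.

If $\boldsymbol\theta$ lies in a simplex of diameter $\Delta$, the adversary may draw a vertex $\boldsymbol\theta_j$ in each round, with the barycentric weights of $\boldsymbol\theta$, and report $\mathbf w-\boldsymbol\theta_j$. For any event $A$, this makes $P_{\boldsymbol\theta}(A)$ a polynomial in $\boldsymbol\theta$ on the simplex. Since such simplices overlap, it is a single polynomial on $\mathbb R^d$. A bounded polynomial is constant, so the scheme learns nothing.

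## 3 Main Results

We first design the sanitizer, taking $R=1$. Let $\mathbf X_1,\dots,\mathbf X_m\in\mathbb B$ satisfy

$$
\mathbb E[\mathbf X_t\mid \mathbf X_1,\dots,\mathbf X_{t-1}]=\mathbf g\qquad(1\le t\le m).\tag{2}
$$

Suppose that we sample from a density $p(\cdot\mid\mathbf x_1,\dots,\mathbf x_m)$ that is affine in each input separately. Averaging over $\mathbf X_m$, then over $\mathbf X_{m-1}$, and so on, gives

$$
\mathbb E\,p(u\mid\mathbf X_1,\dots,\mathbf X_m)=p(u\mid\mathbf g,\dots,\mathbf g),\tag{3}
$$

which does not involve the strategy. The difficulty is to find such a density that is informative about $\mathbf g$. For example, $\prod_t(1+\langle\mathbf x_t,\mathbf v\rangle)$ is nonnegative for $\mathbf v\in\mathbb B$, but its mass depends on the inputs, and normalizing it destroys the affine dependence.

We use derivatives of a fixed function instead. For points $u=(r,\mathbf z)$ and $u'=(r',\mathbf z')$ of $\mathbb R\times\mathbb R^d$, put

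$$
[u,u']=rr'-\langle\mathbf z,\mathbf z'\rangle,\qquad q(u)=[u,u],\qquad \mathcal C=\{u:r>\|\mathbf z\|\}.
$$

Each input defines a direction $a_t=(1,\mathbf x_t)$ in the closure of the cone $\mathcal C$. Our density is

$$
p(u\mid\mathbf x_1,\dots,\mathbf x_m)=c\,e^{-r}\,\partial_{a_1}\cdots\partial_{a_m}\big(q^{2m}\big)(u),\qquad u\in\mathcal C,\tag{4}
$$

where $c^{-1}=\int_{\mathcal C}q^{2m}e^{-r}\,du$. It is affine in each input. It is nonnegative by the product rule, because on $\mathcal C$

$$
\partial_{a_t}q=2[a_t,\cdot\,]>0,\qquad \partial_{a_s}\partial_{a_t}q=2(1-\langle\mathbf x_s,\mathbf x_t\rangle)\ge0.\tag{5}
$$

Expanding (4) gives exponentially many terms. Algorithm 1 samples from it exactly without evaluating it.

---

**Algorithm 1: RINSE**

**Input:** $\mathbf x_1,\dots,\mathbf x_m\in\mathbb B$.

1. Let $N=4m+d+1$. Draw $r\sim\mathrm{Gamma}(N,1)$. Independently, let $\mathbf v$ be the first $d$ coordinates of a uniform unit vector in $\mathbb R^{N+1}$.
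2. Set $u\leftarrow(r,r\mathbf v)$ and $f_1,\dots,f_{2m}\leftarrow q$.
3. For $t=1,\dots,m$, with $a_t=(1,\mathbf x_t)$, perform a *slide*:
   - Draw independent $V_1,\dots,V_{2m}$, uniform on $(0,1)$.
   - Give factor $i$ the clock $\Lambda_i=\inf\{\lambda\ge0:f_i(u-\lambda a_t)\le V_if_i(u)\}$.
   - Let $J$ be the index of the smallest clock.
   - Set $u\leftarrow u-\Lambda_Ja_t$ and $f_J\leftarrow\partial_{a_t}f_J$.
4. Writing $u=(r,\mathbf z)$, return $\mathbf S=-\mathbf z/m$.

---

The output is a randomly weighted combination of the inputs plus isotropic noise. The weights depend on that noise in just the way needed to cancel the strategy.

**Theorem 1.** *Run RINSE, with independent coins, on inputs in $\mathbb B$ satisfying (2). The law of $\mathbf S$ depends only on $\mathbf g$, $m$ and $d$, and*

$$
\mathbb E\,\mathbf S=\mathbf g,\qquad \mathbb E\|\mathbf S-\mathbf g\|^2=\frac{d(4m+d+1)}{m^2}-\frac{\|\mathbf g\|^2}{m}.
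$$

*For $m=d$, RINSE can be implemented with $O(d)$ expected real operations and scalar random draws per input.*

To train, fix $m\le\min\{d,T\}$ and let $K=\lfloor T/m\rfloor$. In block $k=1,\dots,K$, the DC collects $m$ accepted estimates at $\mathbf W_{k-1}$ and divides them by $R$. It runs RINSE on them with fresh coins, obtains $\mathbf S_k$, and sets

$$
\mathbf W_k=\mathbf W_{k-1}-bR\,\mathbf S_k.\tag{6}
$$

The coins may be public, provided that they are drawn after the block has been collected.

**Theorem 2.** *The iteration (6) is an $m$-block scheme, and $(\mathbf W_0,\dots,\mathbf W_K)$ has the same law under all strategies. The same holds if each step is followed by projection onto a ball. Let $M=\sqrt7\,Rd/m$.*

*(a) If $L$ is $\ell$-smooth, $L(\mathbf W_0)-\inf L\le F$, and $b=M^{-1}\sqrt{2F/(\ell K)}$, then*

$$
\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla L(\mathbf W_k)\|^2\le 6R\sqrt{\ell F}\,\frac{d}{\sqrt{mT}}.
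$$

*(b) Let $L$ be convex on $D\mathbb B$. Start at $\mathbf 0$, project onto $D\mathbb B$, and take $b=D/(M\sqrt K)$. The average $\widehat{\mathbf W}$ of $\mathbf W_0,\dots,\mathbf W_{K-1}$ satisfies*

$$
\mathbb E L(\widehat{\mathbf W})-\min_{D\mathbb B}L\le 4RD\,\frac{d}{\sqrt{mT}}.
$$

**Remark 2.** With $m=d$, both bounds are of order $\sqrt{d/T}$. The DC thus keeps the $T^{-1/2}$ rate of SGD, and its trajectory has the law it would have had if every report had been the exact gradient.

**Theorem 3.** *Consider schemes with output in $D\mathbb B$, and linear losses with gradient norm at most $R/2$. The worst-case expected excess loss is at least*

*(a) $\dfrac{RD}{48}\min\Big\{1,\sqrt{d/T}\Big\}$ for every $\frac18$-unsteerable scheme;*

*(b) $\dfrac{RD}{16}\min\Big\{1,d/\sqrt{mT}\Big\}$ for every $m$-block scheme.*

The constant output $\mathbf 0$ has excess loss at most $RD$. Theorems 2(b) and 3 therefore match up to absolute constants for all $d$, $T$ and $m\le d$.

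**Remark 3.** RINSE is also optimal as a sanitizer. Suppose that another randomized map of $m$ inputs is unbiased, has a law independent of the strategy, and has second moment at most $M_0^2$. With $R=D=1$, the proof of Theorem 2(b) gives excess loss $M_0/\sqrt K$ after $T=Km$ estimates. Theorem 3(b), for large $K$, forces $M_0\ge d/(16m)$. RINSE attains $\sqrt7\,d/m$ for $m\le d$.

The proofs are in Appendices A–C. The central step concerns one slide. Suppose that $u$ has density proportional to $h(u)e^{-r}$, where $h=\prod_if_i$. The chance that no clock rings by time $\lambda$ is $h(u-\lambda a)/h(u)$. The new point $u'=u-\lambda a$ and the sliding time $\lambda$ therefore have joint density proportional to

$$
h(u)e^{-r}\cdot\frac{\partial_ah(u')}{h(u)}=\partial_ah(u')\,e^{-r'}\cdot e^{-\lambda}.
$$

So a slide differentiates $h$. Recording which clock rang selects one term of the product rule. That term is again a product, which allows the next slide.

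## 4 A Steering Attack

We now show that steering occurs among exact best responses in the game of [1]. Take its two-node setting, with $d\ge2$, honest noise uniform on $\Delta\mathbb B$, and the average of the reports as the estimate. The adversary's utility is strictly increasing in MSE and PA. Fix $\eta\ge2$ and suppose that a best response with positive PA exists.

Let the $k$-th accepted step have learning rate $b_k=b_0/\sqrt k$. This is the constant-threshold baseline of [1], and VISTA uses the same decay while it is saturated.

**Proposition 1.** *Suppose that $L$ does not depend on the first coordinate of the model, and let $X_K$ be the change in that coordinate after $K$ accepted steps. There are levels $\theta_K\ge\frac12b_0\Delta d^{-1/3}\sqrt{\ln K}$ and, for each $K$, two adversaries that play an unbiased best response in every round, for which respectively*

$$
\Pr(X_K\ge\theta_K)\le2d^{-1/3}\qquad\text{and}\qquad\Pr(X_K\ge\theta_K)\ge1-4d^{-1/3}-o(1)
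$$

*as $K\to\infty$.*

The first coordinate may be the weight of a feature that never occurs in training. The first adversary uses isotropic noise. The second puts its noise on that weight until the weight is high, and then moves the noise elsewhere. For $d=11{,}173{,}962$, the two limiting bounds are about $0.009$ and $0.982$. Under (6), the two probabilities are equal. The proof is in Appendix D.

## 5 Related Works

The game of coding [2, 3] measures the adversary's effect by MSE and PA, and VISTA [1] measures it by the gradient norm. Other work shows that a model can be manipulated through the order of its data [12] or through its training randomness [13]. The goal of making an output distribution independent of an untrusted party appears in reverse firewalls [15] and in backdoor mitigation [14]. Proposition 1 uses the known principle that controlling the variance of a martingale controls where it is likely to be found; see [16].

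The closest exact guarantees come from Bernoulli factories [5] and the expectations-from-samples model of Dughmi, Hartline, Kleinberg and Niazadeh [4]. There, too, the output law must be a function of unknown means. That model and its multivariate developments [6, 7] assume a separate independent coin for each coordinate. Such coins can be obtained here by spending one estimate per flip. With a fixed budget this gives a $1$-block scheme, which needs order $d^2$ times the rounds of SGD by Theorem 3(b). To our knowledge, no earlier exact method attains the optimal factor $d$.

Replicable mean estimation [8, 9] rounds an empirical mean so that two runs agree with high probability. This gives an approximate form of our guarantee, but the cost of replicability diverges as its failure probability tends to zero [10]. We require equality of laws, and obtain zero error at the same order of cost as constant error. Reproducible optimization [11] bounds the distance between two runs, which does not bound their total variation distance.

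Several ideas in the proofs come from elsewhere. A measurement of $m$ quantum states is affine in each state. The known advantage of joint over separate measurements [17], and its dependence on the block size [18], suggested both the gain from joint processing and the information bound in Appendix C. The positivity of (4) is a special case of Gårding's theory of hyperbolic polynomials [19]. The use of (3) for mixed derivatives parallels the mixed characteristic polynomials of Marcus, Spielman and Srivastava [20]. Our lower bounds adapt the methods of Assouad and van Trees [21].

## 6 Conclusion

An unbiased adversary can influence which model is learned. The DC can remove that influence exactly, and for convex losses the optimal price is a factor $\Theta(d)$ in accepted rounds.

These results have limits. Like [1], they assume unbiasedness. The DC must stop after a fixed number of accepted rounds, since the adversary can affect elapsed time. RINSE stores a block of estimates, and a factor $d$ is expensive for large models. The lower bounds concern schemes that see the accepted estimates and rely only on (1). They do not cover a DC that inspects raw reports knowing the utility and the honest noise law. We have not shown that the nonconvex rate is optimal.

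## Appendix A: Proof of Theorem 1

Fix the inputs. Call a function a *factor* if it is $q$, a positive constant, or $2[(1,\mathbf x),\cdot\,]$ for some $\mathbf x\in\mathbb B$. By (5), every factor is positive on $\mathcal C$ and has a nonnegative derivative there in each direction $a=(1,\mathbf x)$ with $\mathbf x\in\mathbb B$. That derivative is again a factor or is zero.

**Lemma 1.** *Let $h=\prod_if_i$ be a product of factors, at least one of which is $q$. Put $h_j=(\partial_af_j)\prod_{i\ne j}f_i$. Apply a slide in direction $a$ to the measure $h(u)e^{-r}du$ on $\mathcal C$. On the event $J=j$, the new point $u'$ and the sliding time $\lambda$ have the measure*

$$
h_j(u')e^{-r'}du'\cdot e^{-\lambda}d\lambda\qquad\text{on }\mathcal C\times(0,\infty).
$$

*Proof.* Fix $u\in\mathcal C$, and let $\lambda^*(u)$ be the time at which $u-\lambda a$ leaves $\mathcal C$. It is finite because the first coordinate decreases at rate one. Before that time each $f_i(u-\lambda a)$ is positive and nonincreasing, so

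$$
\Pr(\Lambda_i>\lambda\mid u)=f_i(u-\lambda a)/f_i(u).
$$

Since $q$ vanishes on the boundary, some clock rings before $\lambda^*(u)$ almost surely. By independence of the clocks,

$$
\Pr(J=j,\ \Lambda_J\in d\lambda\mid u)=\frac{h_j(u-\lambda a)}{h(u)}\,d\lambda,\qquad0<\lambda<\lambda^*(u).
$$

Multiply by $h(u)e^{-r}du$ and substitute $u'=u-\lambda a$. The Jacobian is one and $r=r'+\lambda$. Because $\mathcal C+\lambda a\subseteq\mathcal C$ for $\lambda\ge0$, the pair $(u',\lambda)$ ranges over all of $\mathcal C\times(0,\infty)$. ∎

**The law.** Let $u_t=(r_t,\mathbf z_t)$ be the point after $t$ slides. The vector $\mathbf v$ in Step 1 has density proportional to $(1-\|\mathbf v\|^2)^{(N-d-1)/2}=(1-\|\mathbf v\|^2)^{2m}$. Hence $u_0$ has density proportional to

$$
r^{N-1}e^{-r}\cdot r^{-d}\big(1-\|\mathbf z\|^2/r^2\big)^{2m}=q(u)^{2m}e^{-r}.
$$

Before each slide, more than $m$ factors still equal $q$, so Lemma 1 applies. By induction, on the event that the first $t$ winning indices are $j_1,\dots,j_t$, the point $u_t$ has the measure $c\,e^{-r}\prod_if_i\,du$. Here the $f_i$ are the factors produced by those indices. Summing over all index sequences and using the product rule shows that

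$$
u_t\ \text{ has density }\ c\,e^{-r}\,\partial_{a_1}\cdots\partial_{a_t}(q^{2m})\ \text{ on }\mathcal C.\tag{7}
$$

For $t=m$ this is (4). By (3), random inputs satisfying (2) give the same output law as the constant inputs $\mathbf g,\dots,\mathbf g$.

**The moments.** We may now take all inputs equal to $\mathbf g$. The vector $\mathbf z_0$ has mean zero and covariance $\frac{\mathbb Er_0^2}{N+1}I=NI$. By Lemma 1, $\mathbf z_{t-1}=\mathbf z_t+\lambda\mathbf g$, where $\lambda$ is a standard exponential variable independent of $\mathbf z_t$. Each slide therefore subtracts $\mathbf g$ from the mean and $\mathbf g\mathbf g^\top$ from the covariance. Thus

$$
\mathbb E\,\mathbf S=\mathbf g,\qquad \mathrm{Cov}(\mathbf S)=\frac{NI-m\,\mathbf g\mathbf g^\top}{m^2}.
$$

Taking the trace gives the stated variance.

**The running time.** Initialization costs $O(m+d)$. Consider a slide from $u=(r,\mathbf z)$ in direction $a$, and put $\gamma=r-\|\mathbf z\|$. Once $q(u)$, $[a,u]$ and $q(a)$ are known, the clock of each copy of $q$ is a root of a scalar quadratic. The smallest of these clocks, $\Lambda^{(q)}$, therefore costs $O(m+d)$.

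The clock of a linear factor $f_i=2[a_s,\cdot\,]$ is

$$
(1-V_i)\frac{[a_s,u]}{[a_s,a]}\ \ge\ (1-V_i)\frac\gamma2 .
$$

We evaluate it, at cost $O(d)$, only if $1-V_i\le2\Lambda^{(q)}/\gamma$. Otherwise it cannot win.

At a point $u'\in\mathcal C$ on the sliding path, each copy of $q$ has hazard rate

$$
\frac{2[a,u']}{q(u')}\ge\frac{2}{r'+\|\mathbf z'\|}\ge\frac1r .
$$

There are more than $m$ copies, so $\Lambda^{(q)}$ has conditional mean at most $r/m$. There are fewer than $m$ linear factors. Given the current point and factors, the expected number of evaluations is thus at most $2r/\gamma\le4r^2/q(u)$.

It remains to bound $\mathbb E[r_t^2/q(u_t)]$ for $t<m$. Write $\partial=\partial_{a_1}\cdots\partial_{a_t}$. By the chain rule and (5),

$$
\partial(q^\alpha)=\sum_{i\le t}\alpha(\alpha-1)\cdots(\alpha-i+1)\,q^{\alpha-i}B_i,
$$

where the $B_i$ are nonnegative on $\mathcal C$ and do not depend on $\alpha$. Since $2m/(2m-i)\le2$, comparing terms gives $\partial(q^{2m})/q\le2\,\partial(q^{2m-1})$.

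The argument for (7), with $2m-1$ factors, shows that slides carry the measure $e^{-r}q^{2m-1}du$ to $e^{-r}\partial(q^{2m-1})du$. Slides decrease $r$ and keep it positive. Hence

$$
\mathbb E\frac{r_t^2}{q(u_t)}\le2c\int_{\mathcal C}r^2e^{-r}q^{2m-1}du=2\,\mathbb E\frac1{1-\|\mathbf v\|^2}=2+\frac d{2m},
$$

where we used $1-\|\mathbf v\|^2\sim\mathrm{Beta}(2m+1,d/2)$. For $m=d$, a slide evaluates at most ten linear factors in expectation, and so costs $O(d)$. ∎

## Appendix B: Proof of Theorem 2

Condition on everything before block $k$. By (1), the scaled estimates satisfy (2) with $\mathbf g=\nabla L(\mathbf W_{k-1})/R$. By Theorem 1, the conditional law of $\mathbf S_k$ is a fixed function of this vector. The iterates thus form a Markov chain whose transitions do not depend on the strategy. Taking the trajectory so far as the state gives an $m$-block scheme.

The vector $R\,\mathbf S_k$ is conditionally unbiased. Since $m\le d$, its second moment is at most

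$$
R^2\,\frac{m^2+d(4m+d+1)}{m^2}\le M^2.
$$

Also $K\ge T/(2m)$, so $M/\sqrt K\le\sqrt{14}\,Rd/\sqrt{mT}$.

**Part (a).** Smoothness gives

$$
\mathbb EL(\mathbf W_k)\le\mathbb EL(\mathbf W_{k-1})-b\,\mathbb E\|\nabla L(\mathbf W_{k-1})\|^2+\tfrac12\ell b^2M^2.
$$

After summing, the average squared gradient norm is at most $F/(bK)+\ell bM^2/2=M\sqrt{2\ell F/K}$. The claim follows from $\sqrt{28}<6$.

**Part (b).** Let $\mathbf w^*$ minimize $L$ on $D\mathbb B$. Convexity and nonexpansiveness of the projection give

$$
\mathbb E\|\mathbf W_k-\mathbf w^*\|^2\le\mathbb E\|\mathbf W_{k-1}-\mathbf w^*\|^2-2b\,\mathbb E[L(\mathbf W_{k-1})-L(\mathbf w^*)]+b^2M^2.
$$

Summing and applying Jensen's inequality bounds the excess loss by $D^2/(2bK)+bM^2/2=DM/\sqrt K$. The claim follows from $\sqrt{14}<4$. ∎

## Appendix C: Proof of Theorem 3

By scaling, take $R=D=1$. For $L(\mathbf w)=\langle\mathbf g,\mathbf w\rangle$, the excess loss is $\|\mathbf g\|+\langle\mathbf g,\widehat{\mathbf W}\rangle$.

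**Part (a).** Let $\mathbf g=\kappa\boldsymbol\theta$, with $\boldsymbol\theta$ uniform on $\{\pm1\}^d$ and $\kappa=1/(12\sqrt{\max\{d,T\}})$. Let $P_{\boldsymbol\theta}$ be the output law when every estimate equals $\mathbf g$. We bound the excess loss under this noiseless strategy.

Fix a coordinate $i$. Another strategy reports all other coordinates exactly, and reports $\pm\frac12$ in coordinate $i$ with probabilities $\frac12\pm g_i$, independently across rounds. It satisfies (1). Under this strategy, flipping $\theta_i$ changes the law of one estimate by the Kullback–Leibler divergence

$$
2\kappa\ln\frac{1+2\kappa}{1-2\kappa}\le16\kappa^2.
$$

By Pinsker's inequality, the output law changes by at most $\sqrt{8T\kappa^2}\le\frac14$ in total variation. Using unsteerability at both values of $\theta_i$, we obtain

$$
\mathrm{TV}(P_{\boldsymbol\theta},P_{\boldsymbol\theta'})\le\tfrac18+\tfrac14+\tfrac18=\tfrac12
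$$

whenever $\boldsymbol\theta$ and $\boldsymbol\theta'$ differ in one coordinate.

Let $P_\pm$ be the average of $P_{\boldsymbol\theta}$ given $\theta_i=\pm1$. Then $\mathrm{TV}(P_+,P_-)\le\frac12$. The Cauchy–Schwarz inequality gives

$$
|\mathbb E\,\theta_i\widehat W_i|\le\int|w_i|\,\frac{|dP_+-dP_-|}2\le\sqrt{\tfrac12\,\mathbb E\widehat W_i^2}.
$$

Summing over $i$ and using $\|\widehat{\mathbf W}\|\le1$ yields $|\mathbb E\langle\mathbf g,\widehat{\mathbf W}\rangle|\le\kappa\sqrt{d/2}$. The expected excess loss is at least $(1-2^{-1/2})\kappa\sqrt d\ge\kappa\sqrt d/4$, as claimed.

**Part (b).** Let $P_{\mathbf g}(\cdot\mid s)$ be the law of the next state from state $s$. By definition, we may compute it with any strategy.

*Regularity.* For $\mathbf g\in(-d^{-1/2},d^{-1/2})^d$, use independent estimates whose coordinates independently equal $\pm d^{-1/2}$ with probabilities $(1\pm\sqrt d\,g_i)/2$. This writes $P_{\mathbf g}(\cdot\mid s)$ as a finite mixture of fixed laws, with positive weights that are polynomial in $\mathbf g$. It therefore has a positive density $p_{\mathbf g}(s'\mid s)$ with respect to $P_{\mathbf 0}(\cdot\mid s)$. This density is a polynomial in $\mathbf g$ with uniformly bounded coefficients, which justifies the differentiations below.

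*Information in one block.* Let $\|\mathbf g\|,\|\mathbf g'\|<\frac12$ and $\epsilon=2\|\mathbf g-\mathbf g'\|\in(0,1)$. The point $\mathbf y=\mathbf g'+(\mathbf g-\mathbf g')/\epsilon$ lies in $\mathbb B$, and $\mathbf g=(1-\epsilon)\mathbf g'+\epsilon\mathbf y$. So one strategy for $\mathbf g$ independently reports $\mathbf g'$ with probability $1-\epsilon$ and $\mathbf y$ otherwise. Considering the event that all $m$ reports equal $\mathbf g'$, we get

$$
P_{\mathbf g}(\cdot\mid s)\ge(1-2\|\mathbf g-\mathbf g'\|)^m\,P_{\mathbf g'}(\cdot\mid s).
$$

Apply this to all rational pairs in the cube $\|\mathbf g\|_\infty<1/(2\sqrt d)$ and use continuity. For almost every $s'$, it follows that

$$
\|\nabla_{\mathbf g}\ln p_{\mathbf g}(s'\mid s)\|\le2m
$$

throughout that cube.

Let $\boldsymbol\xi$ be the sum of these gradients along the sequence of states. Its terms are martingale differences, and there are at most $T/m$ of them. Hence $\mathbb E_{\mathbf g}\|\boldsymbol\xi\|^2\le4mT$. Moreover, $\frac{\partial}{\partial g_i}\mathbb E_{\mathbf g}\widehat W_i=\mathbb E_{\mathbf g}[\widehat W_i\xi_i]$.

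*Averaging over the loss.* Let $\mathbf g$ be uniform on $(-\kappa,\kappa)^d$, where now

$$
\kappa=\min\Big\{\frac1{2\sqrt d},\ \frac{\sqrt d}{4\sqrt{mT}}\Big\}.
$$

Integration by parts in each coordinate gives

$$
|\mathbb E\langle\mathbf g,\widehat{\mathbf W}\rangle|=\Big|\sum_i\mathbb E\Big[\frac{\kappa^2-g_i^2}2\,\widehat W_i\xi_i\Big]\Big|\le\frac{\kappa^2}2\,\mathbb E\|\boldsymbol\xi\|\le\kappa^2\sqrt{mT}\le\frac{\kappa\sqrt d}4.
$$

On the other hand, $\mathbb E\|\mathbf g\|\ge\mathbb E\|\mathbf g\|_1/\sqrt d=\kappa\sqrt d/2$. The expected excess loss is therefore at least

$$
\frac{\kappa\sqrt d}4=\min\Big\{\frac18,\ \frac d{16\sqrt{mT}}\Big\}.\qquad∎
$$

## Appendix D: Proof of Proposition 1

Let $\mathbf N_h$ be the honest noise, and let $\rho$ be the random norm of the adversarial noise $\mathbf N_a$ in a best response. By rotational invariance, MSE and PA depend only on the law of $\rho$. For any unit vector $\mathbf e$ chosen from the history, $\mathbf N_a=\pm\rho\mathbf e$ with a fair sign is therefore a best response. Its accepted error $\boldsymbol\zeta=(\mathbf N_a+\mathbf N_h)/2$ is bounded and symmetric, so the estimate is unbiased.

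A value $\rho\le\Delta$ is always accepted and gives mean squared error $(\rho^2+\mathbb E\|\mathbf N_h\|^2)/4$. Replacing $\rho$ by $\max\{\rho,\Delta\}$ would thus raise the utility, unless $\rho\ge\Delta$ almost surely. Hence $\rho\ge\Delta$.

Given $\mathbf N_a=\rho\mathbf e$, if an honest noise with $\langle\mathbf N_h,\mathbf e\rangle<0$ is accepted, then so is its reflection across $\mathbf e^\perp$. The accepted mean of $\langle\mathbf N_h,\mathbf e\rangle$ is therefore nonnegative, and

$$
\sigma^2:=\mathbb E\langle\boldsymbol\zeta,\mathbf e\rangle^2\ge\Delta^2/4.
$$

The component of $\boldsymbol\zeta$ in $\mathbf e^\perp$ is isotropic there and has norm at most $\Delta/2$. If $\mathbf e=\mathbf e_2$, then $\mathbb E\zeta_1^2\le\Delta^2/(4(d-1))$. If $\mathbf e$ is uniformly random, then $\mathbb E\zeta_1^2\le(\sigma^2+\Delta^2/4)/d$. Both bounds are at most $2\sigma^2/d$. Put

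$$
\theta_K=d^{-1/3}\sigma\Big(\sum_{k\le K}b_k^2\Big)^{1/2}\ge\tfrac12b_0\Delta d^{-1/3}\sqrt{\ln K}.
$$

The first adversary draws $\mathbf e$ uniformly in each round. Chebyshev's inequality gives $\Pr(X_K\ge\theta_K)\le2d^{-1/3}$.

The second uses $\mathbf e=\mathbf e_1$ until $X_k\ge2\theta_K$, and $\mathbf e=\mathbf e_2$ afterwards. Until the switch, $X_k$ follows a sum of independent, centered, uniformly bounded increments with variances $b_k^2\sigma^2$, and $\sum_kb_k^2$ diverges. By the invariance principle and the reflection principle, the probability of switching by step $K$ tends to

$$
\Pr\big(|Z|\ge2d^{-1/3}\big)\ge1-2d^{-1/3},
$$

where $Z$ is standard normal. After the switch, Chebyshev's inequality bounds the conditional probability that the remaining steps lose more than $\theta_K$ by $2d^{-1/3}$. ∎
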